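\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Range}{Range}
\newcommand{\step}[2]{\par\smallskip\noindent\textit{Step #1} \ \textbf{#2}\par\noindent}

\title[A universal turnpike rate]{A universal turnpike rate without observability, for finitely many controls}
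\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a turnpike theorem for linear quadratic problems in Hilbert spaces with no observability or detectability assumption. For every stabilizable well-posed system with finitely many controls, the optimal control and output of the free endpoint problem are within $K/(1+t)+K/(1+T-t)$ of a constant, in $L^2(t,t+1)$. The same rate holds with fixed endpoint if the system is exactly controllable. The exponent is sharp, already for the string controlled at one point and observed at one point. With infinitely many controls there is in general no uniform rate.
\end{abstract}

\maketitle

\section*{Introduction}

This paper determines how fast a turnpike must be approached when nothing is assumed about what the cost observes. We study the problem
\begin{equation}\label{cost}
\min_u J^T(u)=\frac12\int_0^T\big[\|u(t)\|^2+\|y(t)-z\|^2\big]\,dt,
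\end{equation}
where
\begin{equation}\label{state}
\dot x=Ax+Bu,\qquad y=Cx,\qquad x(0)=x_0,
\end{equation}
and $x(T)$ is either free or prescribed. The state lies in a Hilbert space, and $A$, $B$, $C$ may all be unbounded.

Stabilizability and detectability give an exponential turnpike for the control and the state; see \cite{PZ,TZZ,GSS}, the survey \cite{TZ}, and \cite{GL} for converse statements. Pighin and Sakamoto \cite{PS} asked what remains, for the control and the observed state, when detectability is dropped. In finite dimension and with free endpoint, they recover an exponential estimate by discarding the undetectable modes. With fixed endpoint they treat the cases where the unobservable critical modes are absent or lie in $\ker A$. The latter is the velocity turnpike of \cite{FFOW}; see also \cite{Tr}.

In infinite dimension, modes can be observed arbitrarily weakly without being unobservable, and then they cannot be discarded. Accordingly, the wave equation is treated in \cite{PS} only after Fourier truncation. Under weak observability inequalities, Han and Zuazua \cite{HZ} proved slow decay in infinite horizon and an averaged turnpike, and asked for turnpike estimates which are local in time. Zuyev and Tr\'elat \cite{ZT} obtained such estimates, with polynomial rates, for a family of oscillators with one control, by constructing Riesz bases for the Hamiltonian. The rates in these works depend on the strength of the observation or on spectral data.

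We show that, for finitely many controls, one rate holds for every observation:
\begin{equation}\label{law}
\|u^T-\overline u\|_{L^2(t,t+1)}+\|y^T-\overline y\|_{L^2(t,t+1)}\le K\rho_T(t),
\end{equation}
where $(u^T,y^T)$ is optimal, $(\overline u,\overline y)$ is a constant pair, and
\[
\rho_T(t):=\frac1{1+t}+\frac1{1+T-t}.
\]
The two terminal conditions need different hypotheses:
\begin{itemize}
\item section \ref{sec:free}: with free endpoint, \eqref{law} holds for stabilizable systems, and more generally when the output can be stabilized exponentially (Theorem \ref{thm:free});
\item section \ref{sec:fixed}: with fixed endpoint, \eqref{law} holds for exactly controllable systems (Theorem \ref{thm:fixed}).
\end{itemize}
The semigroup may grow exponentially, and no basis of eigenvectors is required.

In subsection \ref{sub:wave} we treat the pointwise controlled string of \cite{PS} without truncation. There \eqref{law} is sharp for every position of the actuator and of the sensor. In subsection \ref{sub:osc} we obtain the optimal rate in the energy norm for the oscillators of \cite{ZT}, for data in their controllable space. Subsection \ref{sub:inf} concerns infinitely many controls. For exactly controllable bounded groups with fixed endpoint, some algebraic rate survives whenever the steady problem has a minimizer. For general groups no uniform rate does.

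The proof of \eqref{law} has two parts. First, the Fourier transform of the deviation from the turnpike is bounded independently of $T$. With free endpoint, this comes from an exact identity for the tracking of pure oscillations (Lemma \ref{lem:tone}). Second, away from the endpoints the deviation nearly solves a scalar convolution equation, whose symbol has boundedly many zeros near each unit band of frequencies. At distance $t$ from the endpoints, only the frequencies within about $1/t$ of these zeros contribute. The reduction to a scalar symbol parallels the finite-dimensional flatness argument of \cite{FLT}, whose turnpike theorem assumes that there is no imaginary zero.

\section{Free endpoint problem}\label{sec:free}

\subsection{Statement of the main results}

Let $X$ and $Y$ be separable complex Hilbert spaces, $U=\C^m$ and $W=U\times Y$. Real systems are covered by complexification. Functions on an interval are extended by zero. We write
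\[
\widehat h(s)=\int_\R e^{-st}h(t)\,dt,\qquad \|h\|_\mu=\|e^{\mu t}h\|_{L^2(\R)},\qquad \|h\|=\|h\|_0,
\]
and $\C_\mu=\{\re s>\mu\}$, $S_\mu=\{|\re s|<\mu\}$.

We understand \eqref{state} as a well-posed linear system \cite{St}. A datum $x_0\in X$ and a control $u\in L^2_{\rm loc}$ determine a continuous state $x$ and an output $y\in L^2_{\rm loc}$, in a linear, causal and time-invariant way. Trajectories can be concatenated, and
\begin{equation}\label{wp}
\sup_{[0,1]}\|x\|+\|y\|_{L^2(0,1)}\le K_0\big(\|x_0\|+\|u\|_{L^2(0,1)}\big).
\end{equation}
There are $\sigma_0>0$ and a bounded holomorphic transfer function $\mathbf H$ on $\C_{\sigma_0}$ such that $\widehat y=\mathbf H\widehat u$ whenever $x_0=0$ and $\|u\|_{-\sigma_0}<\infty$.

We call $w=(u,y)$ a \emph{signal} from $x_0$. A \emph{steady state} is a constant trajectory $(\overline x,\overline w)$, and $\overline w$ is then a \emph{steady pair}. The optimal signal $w^T=(u^T,y^T)$ is the projection of the constant $(0,z)$ onto the closed affine space of signals from $x_0$ on $(0,T)$.

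Fix $\delta>0$ and set
\[
[x_0]:=\inf\{\|w\|_\delta:\ w\text{ is a signal from }x_0\text{ on }(0,\infty)\}\in[0,\infty].
\]
The infimum is attained when finite. Our hypothesis is an open-loop form of the $C$-stabilizability of \cite{PS}, which includes decay of the control and is imposed only on reachable states:
\begin{equation}\label{H}
[x(1)]\le K_1\|u\|_{L^2(0,1)}\quad\text{for every trajectory with }x(0)=0.\tag{H}
\end{equation}

\begin{definition}
A pair $\overline w\in W$ is \emph{sustainable} if some signal $w$ from $0$ satisfies $w-\overline w\in L^2(0,\infty;W)$. The space of sustainable pairs is denoted by $\cS$.
\end{definition}

\begin{theorem}\label{thm:free}
Let $U=\C^m$ and assume \eqref{H}. Then $\dim\cS=m$. For $z\in Y$, let $\overline w=(\overline u,\overline y)$ minimize $\|u\|^2+\|y-z\|^2$ over $\cS$. There are constants $K$ and $\kappa$ such that, whenever $[x_0]<\infty$, the optimal signal of the free endpoint problem satisfies
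\begin{equation}\label{main}
\|w^T-\overline w\|_{L^2(t,t+1)}\le K\big([x_0]+\kappa\|z\|\big)\rho_T(t),\qquad 0\le t\le T-1.
\end{equation}
Here $K$ depends only on $m,\delta,K_0,K_1$, and $\kappa$ depends only on the system and $\delta$.
\end{theorem}

The proof is in subsection \ref{sub:proof}. Call $(A,B)$ \emph{stabilizable} if, for some $\delta,K>0$, every $x_0$ admits a control with $\|(u,x)\|_\delta\le K\|x_0\|$. Null controllable systems, and systems exponentially stabilizable by feedback, have this property.

\begin{corollary}
Let $U=\C^m$. If $(A,B)$ is stabilizable, then for every well-posed output \eqref{main} holds with $\|x_0\|$ in place of $[x_0]$. Conversely, if this estimate holds for $y=x$ and $z=0$, then $(A,B)$ is stabilizable.
\end{corollary}

\begin{proof}
Stabilizability and \eqref{wp} give $[x_0]\le K\|x_0\|$, hence \eqref{H}. For the converse, fix $T$ large. The estimate provides $t\in[T/2,T/2+1]$ with $\|x^T(t)\|\le\|x_0\|/2$ and $\|(u^T,x^T)\|_{L^2(0,t)}\le K\|x_0\|$. Restart from $x^T(t)$ and iterate.
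\end{proof}

\begin{remark}\label{rem:steady}
If $(\overline x,\overline w)$ is a steady state with $[\overline x]<\infty$, then $\overline w\in\cS$: subtract from it a decaying signal from $\overline x$. Suppose that $A$ is boundedly invertible and that every steady state has $[\overline x]<\infty$. Counting dimensions, $\cS$ is then the space of steady pairs, and $\overline w$ is the usual steady optimum.

In general the two notions differ. For $\dot x_1=x_2$, $\dot x_2=u$, $y=x_2$ and $z=1$, the only steady pair is $(0,0)$, while $\overline w=(0,1)$. For the same reason, the steady problem in \cite[Proposition 1]{PS} should be read as that of the reduced system used in its proof.
\end{remark}

\subsection{Pointwise control of the wave equation}\label{sub:wave}

Let $\xi_{\rm con},\xi_{\rm obs}\in(0,\pi)$ and consider
\[
\psi_{tt}-\psi_{\xi\xi}=u(t)\,\delta_{\xi_{\rm con}},\qquad \psi(t,0)=\psi(t,\pi)=0,\qquad y(t)=\psi(t,\xi_{\rm obs}).
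\]
Expand $\psi=\sum_{k\ge1}\psi_k\varphi_k$, where $\varphi_k=\sqrt{2/\pi}\,\sin k\xi$. For $k\in\Z\setminus\{0\}$ put $\zeta_k=\dot\psi_{|k|}+ik\psi_{|k|}$. The energy space becomes $\ell^2$, with $x=(\zeta_k)$ and
\[
\dot\zeta_k=ik\zeta_k+\beta_ku,\qquad y=\sum_k\gamma_k\zeta_k,\qquad
\beta_k=\varphi_{|k|}(\xi_{\rm con}),\quad \gamma_k=\frac{\varphi_{|k|}(\xi_{\rm obs})}{2ik}.
\]
Truncating at order $N$ amounts to setting $\gamma_k=0$ for $|k|>N$. With the convention $0/0=0$, define
\[
|x_0|_\beta^2:=\sum_{\gamma_k\ne0}|\zeta_k(0)/\beta_k|^2\in[0,\infty].
\]

\begin{proposition}
There are absolute constants $K,c>0$ with the following properties.
\begin{enumerate}
\item For the string and for each of its truncations, with $\overline w$ the steady optimum,
\[
\|w^T-\overline w\|_{L^2(t,t+1)}\le K\big(|x_0|_\beta+|z|\big)\rho_T(t),\qquad0\le t\le T-1.
\]
\item For the string, with any $\xi_{\rm con},\xi_{\rm obs}$ and $z=0$, there are arbitrarily large $T$ for which some datum with $|x_0|_\beta=1$ gives
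\[
\|w^T\|_{L^2(t,t+2\pi)}\ge c/T,\qquad 0\le t\le T-2\pi.
\]
\end{enumerate}
\end{proposition}

No Diophantine condition is imposed on $\xi_{\rm obs}$. When both points are the midpoint, as in the simulations of \cite{PS}, part (1) covers all data of finite energy. Part (2) shows that the exponential turnpike of \cite[Proposition 3]{PS} does not extend to the full string.

\begin{proof}
\step1{Upper bound}
Bessel's inequality gives \eqref{wp} with an absolute constant. A control $u$ on $(0,1)$, followed by $-u(\cdot-2\pi)$ on $(2\pi,2\pi+1)$, leads from rest to rest. Hence \eqref{H} holds with $\delta=1$ and an absolute $K_1$. The control
\[
u(t)=-\frac1{2\pi}\sum_{\gamma_k\ne0}\frac{\zeta_k(0)}{\beta_k}e^{ikt},\qquad 0<t<2\pi,
\]
cancels every observed mode, so $[x_0]\le K|x_0|_\beta$. Steady states have $\zeta_k=i\beta_k\overline u/k$, so Remark \ref{rem:steady} applies.

It remains to bound $\kappa$. In the notation of subsection \ref{sub:proof}, $\kappa=\|G(0)\|^{-2}$. The control $\one_{(0,2\pi)}$ leads from rest to rest. By Lemma \ref{lem:G}, $2\pi=M(0)\widehat\nu(0)$ with $\|\nu\|_1\le K$. Hence $\kappa\le K$.

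\step2{Lower bound}
We have $\beta_k\gamma_k\neq0$ for all large primes $k$. For such $k$, take $\zeta_k(0)=\beta_k$, all other coordinates zero, and $T=1/(2|\beta_k\gamma_k|)\ge k$. Comparison with $u=0$ gives $\|u^T\|^2\le T|\beta_k\gamma_k|^2$. So $\int_0^T|u^T|\le1/2$, and $|\zeta_k(t)|\ge|\beta_k|/2$ on $[0,T]$.

On $(t,t+2\pi)$, the output $y^T$ is the free output from $x^T(t)$ plus a term of norm at most $K\|u^T\|_{L^2(t,t+2\pi)}$. By Parseval's identity, the free output has norm at least $|\gamma_k\zeta_k(t)|\ge1/(4T)$.
\end{proof}

\subsection{Control of infinitely many oscillators}\label{sub:osc}

The system of \cite{ZT} is
\[
\dot\xi_k=\omega_k\eta_k,\qquad\dot\eta_k=-\omega_k\xi_k+b_ku,\qquad k\ge1,
\]
with $b\in\ell^2$, $b_k\ne0$, $\omega_1>0$ and $\inf_k(\omega_{k+1}-\omega_k)>0$. The output is $x=(\xi,\eta)$, measured in $H=\ell^2\times\ell^2$. Let $V$ be the space with norm $\|x\|_V^2=\sum_k(|\xi_k|^2+|\eta_k|^2)/|b_k|^2$.

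\begin{proposition}
For $x_0\in V$, $z\in H$ and $T\ge1$, with $\overline x$ the optimal steady state,
\[
\|x^T(t)-\overline x\|_H\le K\big(\|x_0\|_V+\|z\|_H\big)\rho_T(t),\qquad0\le t\le T.
\]
\end{proposition}

\begin{proof}
By Ingham's inequalities, the system is well posed and exactly controllable on $V$ \cite[Proposition 2.1]{ZT}. Apply Theorem \ref{thm:free} and Remark \ref{rem:steady}, with $C$ the inclusion $V\subset H$. The group is unitary on $H$ and $B$ is bounded into $H$. So, on a unit interval, the supremum of $\|x^T-\overline x\|_H$ is controlled by the $L^2$ norm of $w^T-\overline w$.
\end{proof}

The exponent is optimal. Indeed, the proof of \cite[Proposition 2.2]{ZT}, which uses the same comparison as Step 2 above, gives arbitrarily large $T$ and data with $z=0$, $\|x_0\|_V=2T$ and $\|x^T\|_H\ge1/2$ on $[0,T]$.

For data in $V$, an integral bound in $H$ and pointwise bounds on the control are proved in \cite{ZT}. The rates for the state in that paper are in norms weaker than $H$, under a summability condition which excludes strings. They allow data in $H\setminus V$, which we do not treat.

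\subsection{Proof of Theorem \ref{thm:free}}\label{sub:proof}

In this subsection $K$ and $c$ denote positive constants depending only on $m,\delta,K_0,K_1$.

We use standard facts on Hardy spaces \cite{RR}. By the Paley--Wiener theorem, $H^2(\C_{-\mu})$ consists of the transforms of functions supported in $[0,\infty)$ with $\|h\|_\mu<\infty$. Likewise, $H^2(S_\mu)$ consists of the transforms of functions with $e^{\mu|t|}h\in L^2$. For an operator-valued function $F$, put $F^\sim(s)=F(-\overline s)^*$. If $F$ is holomorphic and contractive on $\C_{-\delta}$, the Fourier multiplier $F(\partial)$ is causal and contractive for $\|\cdot\|_\mu$, $\mu\le\delta$. Its adjoint $F^\sim(\partial)$ is anticausal and contractive for $\|\cdot\|_{-\mu}$.

The first lemma is a weakly coprime factorization, of the kind known to accompany finite cost conditions (see \cite{OS}). We need a quantitative form, proved in Appendix \ref{app:G}.

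\begin{lemma}\label{lem:G}
Assume \eqref{H}. There are $\sigma,c>0$, depending only on $m,\delta,K_0,K_1$, and a holomorphic function $G=\binom MN:\C_{-\delta}\to\mathcal L(\C^m,U\times Y)$ such that
\begin{equation}\label{G}
\|G\|\le1,\qquad N=\mathbf HM\ \text{ on }\C_{\sigma_0},\qquad|\det M|\ge c\ \text{ on }\sigma+i\R.
\end{equation}
Moreover $G(0)$ is injective, and every signal $w$ from $0$ with $\|w\|_\delta<\infty$ equals $G(\partial)\nu$, for some $\nu$ supported in $[0,\infty)$ with $\|\nu\|_\delta=\|w\|_\delta$.
\end{lemma}

From here through Lemma \ref{lem:interior}, only \eqref{G} is used. It implies that $G(\partial)\nu$ is a signal from $0$ for every $\nu\in L^2_{\rm loc}([0,\infty);\C^m)$.

Let $G_1,\dots,G_m$ be the columns of $G$. Give the exterior power $\bigwedge^{m+1}W$ the inner product defined by Gram determinants, and set
\[
L(s)w:=G_1(s)\wedge\dots\wedge G_m(s)\wedge w,\qquad d:=\det(G^\sim G).
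\]
Then $L$ is holomorphic and contractive on $\C_{-\delta}$, and $d=d^\sim$ is holomorphic and bounded by $1$ on $S_\delta$. Expanding the Gram determinant $\|Lw\|^2$ along its last row and column gives
\begin{equation}\label{gram}
d\,I=G\adj(G^\sim G)\,G^\sim+L^\sim L\qquad\text{on }i\R,
\end{equation}
where $\adj$ is the adjugate matrix.

If $w$ is a signal from $0$ with $\|u\|_{-\sigma_0}<\infty$, then $\widehat w=GM^{-1}\widehat u$ on $\C_{\sigma_0}$, off the zeros of $\det M$. So $L\widehat w=0$ on $\C_{\sigma_0}$. By causality,
\begin{equation}\label{kill}
L(\partial)w=0\ \text{ on }(-\infty,T)\quad\text{for every signal $w$ from $0$ on $(0,T)$.}
\end{equation}

The zeros of $d$ may lie on the imaginary axis or approach it at infinity. The next lemma, proved in Appendix \ref{app:d}, filters them out.

\begin{lemma}\label{lem:d}
\emph{(a)} Every holomorphic function $F$ on $S_{\delta/2}$, with values in a Hilbert space, satisfies $\|F\|_{H^2(S_{\delta/4})}\le K\|dF\|_{H^2(S_{\delta/2})}$.

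\emph{(b)} For each $\tau\ge1$ there is a holomorphic $q_\tau:\C_{-\delta}\to\C$ such that $(1-q_\tau)/d$ has no pole with $-\delta/2\le\re s\le0$, and
\[
|q_\tau|\le Ke^{K\tau}\text{ on }\C_{-\delta},\qquad|q_\tau|\le K\text{ on }i\R,\qquad\sup_{k\in\Z}\int_k^{k+1}|q_\tau(i\omega)|\,d\omega\le\frac K\tau.
\]
\end{lemma}

We measure Fourier transforms in the amalgam norm
\[
\|h\|_*^2:=\sum_{k\in\Z}\ \sup_{k\le\omega\le k+1}\|\widehat h(i\omega)\|^2.
\]
Clearly $\|h\|\le\|h\|_*$. If $h$ is supported in an interval of length $\ell$, Sobolev's inequality on each $[k,k+1]$ gives $\|h\|_*\le K(1+\ell)\|h\|$. We call $h$ a \emph{boundary layer of size} $\Delta$ if
\[
\|e^{\delta\dist(t,\{0,T\})}h\|\le\Delta.
\]

\begin{lemma}\label{lem:interior}
Let $v\in L^2(0,T;W)$ satisfy $\|v\|_*\le\Delta$. Suppose that $L(\partial)v$ and $G^\sim(\partial)v$ are boundary layers of size $\Delta$. Then $\|v\|_{L^2(t,t+1)}\le K\Delta\rho_T(t)$ for $0\le t\le T-1$.
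\end{lemma}

\begin{proof}
Cut both layers at $T/2$ and use \eqref{gram}. This gives
\[
d\,\widehat v=F_0+e^{-sT}F_1\quad\text{on }i\R,\qquad\|F_j\|_{H^2(S_\delta)}\le K\Delta.
\]
Define $q$ by $1-q=(1-q_\tau)(1-q_\tau^\sim)$. On $S_\delta$ and on $i\R$ it obeys the bounds of Lemma \ref{lem:d}(b). Since $d=d^\sim$, the quotient $(1-q)/d$ is holomorphic on $S_{\delta/2}$. Write
\[
\widehat v=q\widehat v+\frac{1-q}dF_0+e^{-sT}\frac{1-q}dF_1.
\]
For $h$ supported in $[t,t+1]$,
\[
\int_{i\R}|q|\,\|\widehat v\|\,\|\widehat h\|\le K\tau^{-1}\|v\|_*\|h\|_*\le K\tau^{-1}\Delta\|h\|.
\]
By Lemma \ref{lem:d}(a), $(1-q)F_j/d$ has norm at most $Ke^{K\tau}\Delta$ in $H^2(S_{\delta/4})$. With $r=\min(t,T-t-1)$, we obtain
\[
\|v\|_{L^2(t,t+1)}\le K\Delta\big(\tau^{-1}+e^{K\tau-\delta r/4}\big).
\]
Take $\tau=\delta r/(8K)$ if this is at least $1$. Otherwise use $\|v\|\le\Delta$.
\end{proof}

Let $\cP_{a,b}\subset L^2(a,b;W)$ be the closed subspace of signals with $x(a)=0$, and let $\cD_{a,b}=L^2(a,b;W)\ominus\cP_{a,b}$. Given $\omega\in\R$ and a unit vector $\eta\in W$, put $\phi(t)=e^{i\omega t}\eta$ and decompose
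\[
\phi\one_{(a,b)}=p_{a,b}+r_{a,b},\qquad p_{a,b}\in\cP_{a,b},\quad r_{a,b}\in\cD_{a,b}.
\]

\begin{lemma}\label{lem:tone}
For $0\le\ell\le b-a$,
\[
\|p_{a,b}-p_{a+\ell,b}\|^2+\|r_{a,b}-r_{a,b-\ell}\|^2=\ell.
\]
Consequently $\|r_{a,b}\|_{L^2(a,a+\ell)}\le2\sqrt\ell$ and $\|p_{a,b}\|_{L^2(b-\ell,b)}\le2\sqrt\ell$ for all $\ell>0$.
\end{lemma}

\begin{proof}
A time shift multiplies $\phi$ by a constant of modulus one. So $\|p_{a,b}\|^2=\Phi(b-a)$ depends only on $b-a$, and $\|r_{a,b}\|^2=b-a-\Phi(b-a)$. We have $\cP_{a+\ell,b}\subset\cP_{a,b}$, and causality gives $\cD_{a,b-\ell}\subset\cD_{a,b}$. Put $\theta=\Phi(b-a)-\Phi(b-a-\ell)$. By Pythagoras' theorem, the two terms in the identity equal $\theta$ and $\ell-\theta$. The last assertion follows because $p_{a+\ell,b}$ vanishes on $(a,a+\ell)$ and $r_{a,b-\ell}$ vanishes on $(b-\ell,b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
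\step1{The sustainable pairs are the range of $G(0)$}
For $\nu_0\in\C^m$, the signal $w^1=G(\partial)(\nu_0\one_{(0,\infty)})$ has transform $G(s)\nu_0/s$. The function $(G(s)-G(0))\nu_0/s$ has norm at most $K\|\nu_0\|$ in $H^2(\C_{-\delta})$, so
\begin{equation}\label{ramp}
\|w^1-G(0)\nu_0\one_{(0,\infty)}\|_\delta\le K\|\nu_0\|.
\end{equation}
Conversely, let $w$ be a signal from $0$ with $w-w_\infty\in L^2(0,\infty;W)$, $w_\infty\in W$. Then $L\widehat w=0$ on $\C_0$ by analytic continuation, and $s\widehat w(s)\to w_\infty$ as $s\downarrow0$. Hence $L(0)w_\infty=0$. Since $G(0)$ is injective, $w_\infty\in\Range G(0)$.

Thus $\cS=\Range G(0)$ has dimension $m$. Set
\[
\kappa=1/d(0),\qquad\Delta=[x_0]+\kappa\|z\|,\qquad v=(w^T-\overline w)\one_{(0,T)}.
\]

\step2{The data enter only near the endpoints}
We construct $f,g\in L^2(0,T;W)$ such that
\begin{equation}\label{fg}
v-f\in\cP_{0,T},\qquad v-g\in\cD_{0,T},\qquad\|e^{\delta t}f\|+\|e^{\delta(T-t)}g\|\le K\Delta.
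\end{equation}
Write $\overline w=G(0)\nu_0$, so that $\|\nu_0\|\le\kappa\|z\|$. Let $w^0$ be the signal attaining $[x_0]$. By \eqref{ramp}, $f=(w^0+w^1-\overline w)\one_{(0,T)}$ has the required properties.

Put $\zeta=\overline w-(0,z)$. Optimality means that $v+\zeta\one_{(0,T)}\in\cD_{0,T}$. Since $G(0)^*\zeta=0$, identity \eqref{gram} gives $\zeta=L(0)^*\vartheta$ with $\vartheta=\kappa L(0)\zeta$. Define $h$ by
\[
\widehat h(s)=s^{-1}\big(L(0)-L(\overline s)\big)^*\vartheta.
\]
This function is in $H^2(\C_{-\delta})$, and $\|h\|_\delta\le K\kappa\|z\|$. Take $w\in\cP_{0,T}$ and continue it with zero control. From $L\widehat w=0$ we get
\[
s^{-1}\langle\widehat w(s),\zeta\rangle=\langle\widehat w(s),\widehat h(\overline s)\rangle,\qquad s\in\C_{\sigma_0}.
\]
Both sides are Laplace transforms of continuous functions. Their values at time $T$ give
\[
\int_0^T\langle w(t),\zeta\rangle\,dt=\int_0^T\langle w(t),h(T-t)\rangle\,dt.
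\]
So $g(t)=-h(T-t)$, $0<t<T$, completes \eqref{fg}.

By \eqref{fg}, $v$ is the sum of the projections of $f$ onto $\cD_{0,T}$ and of $g$ onto $\cP_{0,T}$. Hence $\|v\|\le K\Delta$.

\step3{Bound on the Fourier transform}
For $k\in\Z$ and any function $h$, put $h_k(t)=\int_0^1e^{ik\theta}h(t-\theta)\,d\theta$. Then
\begin{equation}\label{bessel}
\|\widehat h(i\omega)\|\le2\|\widehat{h_k}(i\omega)\|\ \text{ for }\omega\in[k,k+1],\qquad
\sum_k\|h_k\|_\mu^2\le K\|h\|_\mu^2\ \text{ for }|\mu|\le\delta.
\end{equation}
The second bound is Bessel's inequality in $\theta$, integrated in $t$.

Delayed signals are signals, so $(v_k-f_k)\one_{(0,T)}\in\cP_{0,T}$. If $w\in\cP_{1,T+1}$ and $0<\theta<1$, then $w(\cdot+\theta)\one_{(0,T)}\in\cP_{0,T}$. Therefore $v_k-g_k\perp\cP_{1,T+1}$. By Lemma \ref{lem:tone},
\[
\phi\one_{(0,T+1)}=p_{1,T+1}+r_{0,T}+\varepsilon,\qquad\|\varepsilon\|=1.
\]
As $v_k$ is supported in $[0,T+1]$, it follows that
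\[
\langle\widehat{v_k}(i\omega),\eta\rangle=\langle v_k,\phi\rangle=\langle g_k,p_{1,T+1}\rangle+\langle f_k,r_{0,T}\rangle+\langle v_k,\varepsilon\rangle.
\]
By the last assertion of Lemma \ref{lem:tone},
\[
|\langle f_k,r_{0,T}\rangle|\le\sum_{j\ge1}2\sqrt j\,\|f_k\|_{L^2(j-1,j)}\le K\|e^{\delta t}f_k\|.
\]
In the same way $|\langle g_k,p_{1,T+1}\rangle|\le K\|e^{\delta(T-t)}g_k\|$. Take the supremum over $\eta$ and over $\omega\in[k,k+1]$, and sum the squares. By \eqref{fg} and \eqref{bessel}, $\|v\|_*\le K\Delta$.

\step4{Conclusion}
By \eqref{fg}, $L(\partial)f$ and $G^\sim(\partial)g$ are boundary layers of size $K\Delta$.

By \eqref{kill}, $L(\partial)(v-f)$ is supported in $[T,\infty)$, and
\[
\|e^{\delta(t-T)}L(\partial)(v-f)\|\le\|e^{\delta(t-T)}(v-f)\|\le\|v-f\|\le K\Delta.
\]
Next, $v-g$ is orthogonal to $G(\partial)\nu$ for every $\nu\in L^2(0,\infty;\C^m)$. So $G^\sim(\partial)(v-g)$ is supported in $(-\infty,0]$, and
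\[
\|G^\sim(\partial)(v-g)\|_{-\delta}\le\|v-g\|\le K\Delta.
\]
Thus $L(\partial)v$ and $G^\sim(\partial)v$ are boundary layers of size $K\Delta$, and Lemma \ref{lem:interior} gives \eqref{main}.
\end{proof}

\section{Fixed endpoint problem}\label{sec:fixed}

We now minimize \eqref{cost} under the additional constraint $x(T)=x_1$. We assume exact controllability in some time $T_0$: any $x_0$ can be steered to any $x_1$ in time $T_0$, with
\begin{equation}\label{EC}
\|u\|_{L^2(0,T_0)}\le K_1\big(\|x_0\|+\|x_1\|\big).
\end{equation}
Let $(\overline x,\overline w)$ be a steady state minimizing $\|u\|^2+\|y-z\|^2$. If $U=\C^m$, one exists, because the steady pairs form a subspace of the finite-dimensional space $\cS$ (Remark \ref{rem:steady}). In this section
\[
\Delta:=\|x_0-\overline x\|+\|x_1-\overline x\|,\qquad v:=(w^T-\overline w)\one_{(0,T)},\qquad T\ge2T_0.
\]

Let $\cQ_{a,b}\subset L^2(a,b;W)$ be the closed subspace of signals with $x(a)=x(b)=0$, and let $Q_{a,b}$ be the orthogonal projection onto it. Take $w\in\cQ_{0,T}$, with state $x$. Integrating all the time translates of this trajectory shows that $(\int x,\int w)$ is a steady state. So $\int w$ is orthogonal to $\overline w-(0,z)$, and the optimality condition becomes $v\perp\cQ_{0,T}$.

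Let $f=f^0+f^1$, where the signal $f^0$ leads from $x_0-\overline x$ to $0$ on $(0,T_0)$, and $f^1$ leads from $0$ to $x_1-\overline x$ on $(T-T_0,T)$. Choosing them by \eqref{EC}, we have
\begin{equation}\label{fixed}
v\perp\cQ_{0,T},\qquad v-f\in\cQ_{0,T},\qquad\|v\|\le\|f\|\le K\Delta.
\end{equation}

\subsection{The sufficiency of controllability for the rate $1/t$}

\begin{theorem}\label{thm:fixed}
Let $U=\C^m$ and assume \eqref{EC}. For $T\ge2T_0$, the optimal signal of the fixed endpoint problem satisfies
\[
\|w^T-\overline w\|_{L^2(t,t+1)}\le K\big(\|x_0-\overline x\|+\|x_1-\overline x\|\big)\rho_T(t),\qquad0\le t\le T-1,
\]
where $K$ depends only on $m,T_0,K_0,K_1$.
\end{theorem}

In particular, one constant serves for all bounded observations with $\|C\|\le1$. The unobservable dynamics may have imaginary eigenvalues and Jordan blocks. The exponent is sharp: for $\dot x=u$ and $y=0$ one has $u^T=(x_1-x_0)/T$.

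In this subsection $\delta=1$, and constants depend only on $m,T_0,K_0,K_1$. The system with the augmented output $(y,x)$ is well posed and satisfies \eqref{H}. Apply Lemma \ref{lem:G} to it, and let $G=\binom MN$ consist of the rows corresponding to $(u,y)$. Then \eqref{G} holds, and so do \eqref{kill} and Lemmas \ref{lem:d} and \ref{lem:interior}. Every element of $\cQ_{0,T}$ equals $G(\partial)\nu$ for some $\nu\in L^2(0,\infty;\C^m)$.

Conversely, for $\nu$ supported in $[0,\infty)$ and $0<\mu\le1$,
\begin{equation}\label{trunc}
\dist_{L^2}\big(G(\partial)\nu,\cQ_{0,T}\big)\le Ke^{-\mu T}\|\nu\|_\mu.
\end{equation}
This is trivial for $T\le T_0+1$. For larger $T$, note that the signal $G(\partial)\nu$ and its state $x$ both have $\|\cdot\|_\mu$ norm at most $\|\nu\|_\mu$. So $\|x(t_*)\|\le Ke^{-\mu T}\|\nu\|_\mu$ for some $t_*\in[T-T_0-1,T-T_0]$. Steering $x(t_*)$ to zero proves \eqref{trunc}.

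The proof of Lemma \ref{lem:tone} does not apply to the spaces $\cQ_{a,b}$. The next two lemmas replace it.

\begin{lemma}\label{lem:cut}
For $f\in L^2(0,T_0;W)$ and $T>0$, we have $\sup_{\omega\in\R}\|\widehat{Q_{0,T}f}(i\omega)\|\le K\|f\|$.
\end{lemma}

\begin{proof}
We may assume that $\|f\|=1$ and that $T$ is large.

\step1{The problem on the half-line}
Let $\cQ$ be the closure of $\bigcup_b\cQ_{0,b}$ in $L^2(0,\infty;W)$, and let $w$ be the projection of $f$ onto $\cQ$. The space $\cQ$ is invariant under delays. By the Beurling--Lax theorem (recalled in Appendix \ref{app:G}), it is the range of a causal isometry $\Theta(\partial)$ on the half-line, with $\Theta$ contractive on $\C_0$. Hence $w=\Theta(\partial)h$ with $h=\Theta(\partial)^*f$. By causality $h$ is supported in $[0,T_0]$, and $\|h\|\le1$. Therefore
\begin{equation}\label{half}
\|\widehat w\|\le\|\widehat h\|\le K\ \text{ on $\C_0$ and a.e.\ on $i\R$},\qquad\|h\|_*\le K.
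\end{equation}
By \eqref{trunc}, $G(\partial)\nu\in\cQ$ for every $\nu$ with compact support in $[0,\infty)$. So $G^\sim(\partial)w=G^\sim(\partial)f$ on $(0,\infty)$, and this function vanishes after $T_0$. Also $\|G^\sim(\partial)w\|_{-1}\le1$. Its transform $F$ thus has norm at most $K$ in $H^2(S_1)$, and $F=G^\sim\widehat w$ for $0<\re s<1$.

\step2{Approximation on $(0,T)$}
Write $w=\lim_jG(\partial)\nu_j$, with $\nu_j\in L^2(0,\infty;\C^m)$. The corresponding controls $u_j$ converge in $L^2$, and $(\det M)\widehat{\nu_j}=\adj(M)\widehat{u_j}$. Let $o$ be the outer factor of $\det M$ on $\C_0$. Since $|o|=|\det M|$ on $i\R$, the sequence $o\widehat{\nu_j}$ converges in $H^2(\C_0)$. So $\widehat w=Gn$ on $\C_0$, where $n$ is holomorphic and $on\in H^2(\C_0)$. For $0<\re s<1$,
\[
(1-q_\tau)n=\frac{1-q_\tau}d\adj(G^\sim G)F.
\]
The right side is meromorphic on $S_{1/2}$. It has no pole with $\re s>0$, because $n$ has none. It has no pole with $\re s\le0$, by Lemma \ref{lem:d}(b). By Lemma \ref{lem:d}(a), it is the transform of some $\nu$ with $\|e^{|t|/4}\nu\|\le Ke^{K\tau}$.

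On $\C_0$, the function $(1-q_\tau)n$ is the quotient of an $H^2$ function by an outer function, and its boundary values are square integrable. By Smirnov's theorem it belongs to $H^2(\C_0)$. So $\nu$ is supported in $[0,\infty)$.

The transform of $w-G(\partial)\nu$ is $q_\tau\widehat w$. By \eqref{half} and Lemma \ref{lem:d}(b), its $L^2$ norm is at most $K\tau^{-1/2}$. Since $Q_{0,T}f=Q_{0,T}w$, estimate \eqref{trunc} gives
\[
\|w-Q_{0,T}f\|\le K\big(\tau^{-1/2}+e^{K\tau-T/4}\big).
\]
Choosing $\tau=T/(8K)$, we get $\|w-Q_{0,T}f\|\le KT^{-1/2}$.

\step3{Conclusion}
On the line $\re s=1/T$, the Cauchy--Schwarz inequality gives
\[
\|\widehat{Q_{0,T}f}(s)\|\le\|\widehat w(s)\|+\sqrt T\,\|w-Q_{0,T}f\|\le K.
\]
The entire function $e^{sT}\widehat{Q_{0,T}f}(s)$ is bounded to the left of this line. The maximum principle carries the estimate to $i\R$, with the loss of a factor $e$.
\end{proof}

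\begin{lemma}\label{lem:tone2}
Let $\phi(t)=e^{i\omega t}\eta$ with $\|\eta\|=1$. Then $\|Q_{a,b}\phi\|^2=\Psi(b-a)$, where $\Psi$ is nondecreasing and $\Psi(T+1)-\Psi(T)\le K$ for all $T\ge0$.
\end{lemma}

\begin{proof}
The first assertions follow from time invariance and from the nesting of the spaces $\cQ_{a,b}$. Since $\Psi(T)\le T$, we may assume $T\ge T_0$. Put $\varepsilon=Q_{-1,T}\phi-Q_{0,T}\phi$. It belongs to $\cQ_{-1,T}\ominus\cQ_{0,T}$, and
\[
\Psi(T+1)-\Psi(T)=\|\varepsilon\|^2=\langle\varepsilon,\phi\rangle\le\|\widehat\varepsilon(i\omega)\|.
\]
By \eqref{wp}, the state of $\varepsilon$ at time $0$ has norm at most $K\|\varepsilon\|$. Steer it to zero by a signal $g$ on $(0,T_0)$ with $\|g\|\le K\|\varepsilon\|$. Then $\varepsilon\one_{(0,T)}$ lies in $g+\cQ_{0,T}$ and is orthogonal to $\cQ_{0,T}$. So it equals $g-Q_{0,T}g$. Lemma \ref{lem:cut} gives $\|\widehat\varepsilon(i\omega)\|\le K\|\varepsilon\|$, whence $\|\varepsilon\|\le K$.
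\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
\step1{Bound on the Fourier transform}
Let $v,f$ be as in \eqref{fixed}, and define $v_k,f_k$ as in \eqref{bessel}. Then $v_k-f_k\in\cQ_{0,T+1}$ and $v_k\perp\cQ_{1,T}$. Put
\[
p=Q_{0,T+1}\phi,\qquad p'=Q_{T_0+1,\,T-T_0}\phi,
\]
with $p'=0$ if $T\le2T_0+1$. The function $p'$ is orthogonal to $v_k$ and vanishes on the support of $f_k$. By Lemma \ref{lem:tone2}, $\|p-p'\|^2=\|p\|^2-\|p'\|^2\le K$. The support of $f_k$ has measure at most $2T_0+2$, so
\[
|\langle v_k,\phi\rangle|=|\langle f_k,\phi\rangle+\langle v_k-f_k,p-p'\rangle|\le K\big(\|v_k\|+\|f_k\|\big).
\]
By \eqref{bessel} and \eqref{fixed}, $\|v\|_*\le K\Delta$.

\step2{Conclusion}
Since $v-f^0\in\cP_{0,T}$, Step 4 of the proof of Theorem \ref{thm:free} shows that $L(\partial)v$ is a boundary layer of size $K\Delta$.

The function $G^\sim(\partial)v$ vanishes after $T$, and $\|G^\sim(\partial)v\|_{-1}\le\|v\|$. By \eqref{fixed} and \eqref{trunc}, for all $\nu$ supported in $[0,T]$,
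\[
|\langle G^\sim(\partial)v,\nu\rangle|=|\langle v,G(\partial)\nu\rangle|\le Ke^{-T}\|\nu\|_1\|v\|.
\]
Hence $\|e^{T-t}G^\sim(\partial)v\|_{L^2(0,T)}\le K\Delta$. So $G^\sim(\partial)v$ is also a boundary layer of size $K\Delta$, and Lemma \ref{lem:interior} applies.
\end{proof}

\subsection{Infinitely many controls}\label{sub:inf}

Now let $U$ be any Hilbert space. Relations \eqref{fixed} remain valid, provided the steady problem has a minimizer.

\begin{proposition}\label{prop:group}
Assume \eqref{EC}, that $A$ generates a bounded group, and that the steady problem has a minimizer. There are $\alpha,K>0$, depending only on $T_0,K_0,K_1$ and $\sup_{t\in\R}\|e^{tA}\|$, such that for $T\ge2T_0$ the optimal signal of the fixed endpoint problem satisfies
\[
\int_0^T\big(1+\min(t,T-t)\big)^\alpha\|w^T(t)-\overline w\|^2\,dt\le K\Delta^2.
\]
\end{proposition}

The first two hypotheses hold, for instance, for the Dirichlet wave equation on a smooth bounded domain, controlled from a region satisfying the geometric control condition \cite{BLR}. The observation region is arbitrary.

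\begin{proof}
Divide $[0,T]$ at points $t_0<\dots<t_n$ into intervals of length between $T_0$ and $2T_0$. For $0<\alpha\le1/2$, put
\[
\varrho_j=1+\min(j,n-j),\qquad\xi_j=x^T(t_j)-\overline x,\qquad a_j=\|v\|_{L^2(t_j,t_{j+1})},
\]
and $\Sigma=\sum_{j<n}\varrho_j^\alpha a_j^2$. On $(t_j,t_{j+1})$, add to $(\varrho_j^\alpha-1)v$ a signal from $0$ to $(\varrho_{j+1}^\alpha-\varrho_j^\alpha)\xi_{j+1}$, given by \eqref{EC}. These pieces concatenate to an element of $\cQ_{0,T}$. It is orthogonal to $v$, so
\[
\Sigma\le\|v\|^2+K\alpha\sum_{j<n}\varrho_{j+1}^{\alpha-1}\|\xi_{j+1}\|\,a_j.
\]
Since the group is bounded,
\[
\|\xi_j\|\le K\Big(\Delta+\min\Big(\sum_{i<j}a_i,\sum_{i\ge j}a_i\Big)\Big).
\]
Hardy's inequality $\sum_{j\ge1}j^{\alpha-2}(c_1+\dots+c_j)^2\le K\sum_{j\ge1}j^\alpha c_j^2$ holds uniformly for $0\le\alpha\le1/2$. Applied from each endpoint, it gives $\sum_j\varrho_j^{\alpha-2}\|\xi_j\|^2\le K(\Delta^2+\Sigma)$. By the Cauchy--Schwarz inequality,
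\[
\Sigma\le K\Delta^2+K\alpha(\Delta^2+\Sigma),
\]
with $K$ independent of $\alpha$. Choose $\alpha$ with $K\alpha\le1/2$.
\end{proof}

\begin{example}
We show that Theorems \ref{thm:free} and \ref{thm:fixed} fail when $\dim U=\infty$, even if $1/t$ is replaced by any function tending to zero. The same example shows that Proposition \ref{prop:group} fails for unbounded groups.

Let $X=U=Y=\bigoplus_{n\ge1}L^2(\R)$ and $a_n(\xi)=\max(n-|\xi-n|,0)$. For $x=(\psi_n)$, consider
\[
\partial_t\psi_n+\partial_\xi\psi_n=a_n'(\xi)\psi_n+u_n,\qquad y_n=\tfrac14\one_{(2n,2n+1)}\psi_n.
\]
Here $A$ generates a group, $B=I$ and $C$ is bounded. So the system is exactly controllable.

Fix $n$, and take $z=0$ and $T=4n+2$. Let $x_0$ have $n$th component $\one_{(-1,0)}$ and all other components zero. In the fixed endpoint case take $x_1=e^{TA}x_0$, which has norm one. The set
\[
R=\{(t,\xi):\ 2n<\xi<2n+1,\ -1<\xi-t<0\}
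\]
has area one, and $2n<t<2n+2$ on it. The free output is $\frac14\one_R$, so comparison with $u=0$ gives $\|u^T\|\le1/4$.

Along characteristics, the derivative of $e^{-a_n}\psi_n$ is $e^{-a_n}u_n$, and $\int_{-1}^{2n+1}e^{-2a_n}\le3$. Hence the optimal state satisfies $\|\psi_n-1\|_{L^2(R)}\le\sqrt3/4$. It follows that
\[
\|y^T\|_{L^2(T/2-1,\,T/2+1)}\ge1/8
\]
for every $n$, although $\overline w=0$ and the data have norm one.
\end{example}

\appendix

\section{Proof of Lemma \ref{lem:G}}\label{app:G}

\begin{proof}
\step1{Construction of $G$}
The signals $w$ from $0$ with $\|w\|_\delta<\infty$ form a space which is closed for this norm and invariant under delays. By the Beurling--Lax theorem \cite{RR}, the transforms of the elements of such a space form $GH^2(\C_{-\delta};E)$. Here $E$ is a Hilbert space, and $G$ is holomorphic and contractive on $\C_{-\delta}$, with isometric boundary values almost everywhere. For $\eta\in E$, the function $G(s)\eta/(s+2\delta)$ is the transform of a signal. So $N=\mathbf HM$ on $\C_{\sigma_0}$.

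\step2{Injectivity}
Suppose $G(s_0)\eta=0$ with $s_0\in\C_{-\delta}$. Then $G(s)\eta/(s-s_0)$ belongs to $H^2(\C_{-\delta})$, and its components satisfy $\widehat y=\mathbf H\widehat u$. It is therefore the transform of a signal, and equals $G\widehat\nu$ with $\widehat\nu\in H^2(\C_{-\delta};E)$. On the boundary line, $\widehat\nu=\eta/(s-s_0)$ almost everywhere. This function lies in the Hardy space of the opposite half-plane, so $\eta=0$.

In particular $G(0)$ is injective. Taking $s_0\in\C_{\sigma_0}$ shows that $M(s_0)$ is injective, so $\dim E\le m$.

\step3{Lower bound for $\det M$}
Fix $\omega\in\R$ and a unit vector $\xi\in\C^m$. By \eqref{wp} and \eqref{H}, the control $e^{i\omega t}\xi$ on $(0,1)$ extends to a control $u$ whose signal from $0$ has $\|w\|_\delta\le K$. Thus $\widehat u=M\widehat\nu$ with $\|\nu\|_\delta\le K$. At $s=\sigma+i\omega$, with $\sigma\ge1$ large in terms of $K$,
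\[
K\|M(s)^*\xi\|\ge|\langle\widehat u(s),\xi\rangle|\ge\frac{1-e^{-\sigma}}\sigma-Ke^{-\sigma}\ge\frac1{2\sigma}.
\]
So $\dim E=m$, and all singular values of $M(\sigma+i\omega)$ are at least $1/(2K\sigma)$.
\end{proof}

\section{Proof of Lemma \ref{lem:d}}\label{app:d}

Part (a) is the classical minimum modulus argument for division of holomorphic functions. Part (b) uses biorthogonal functions, as in the moment method.

\begin{proof}
\step1{Compactness}
On $i\R$ we have $G^*G\ge M^*M$, so $d\ge|\det M|^2$. Consider all pairs $(d_1,d_2)$ of holomorphic functions, on $S_\delta$ and $\C_{-\delta}$ respectively, such that
\[
|d_1|\le1,\qquad|d_2|\le1,\qquad|d_1|\ge|d_2|^2\ \text{ on }i\R,\qquad|d_2(\sigma)|\ge c.
\]
By Montel's theorem this family is compact for locally uniform convergence. No member has $d_1\equiv0$, and the family contains all vertical translates of $(d,\det M)$. Compactness and Hurwitz's theorem give two uniform statements:
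\begin{enumerate}
\item $d$ has at most $K$ zeros, counted with multiplicity, in each rectangle $|\re s|\le\delta/2$, $k\le\im s\le k+1$;
\item each $s_0\in S_{\delta/4}$ is the centre of a circle of radius at most $\delta/8$ on which $|d|\ge1/K$.
\end{enumerate}

\step2{Proof of (a)}
By (2), the maximum principle and the mean value inequality, for $s_0\in S_{\delta/4}$,
\[
\|F(s_0)\|^2\le K\max_{|s-s_0|\le\delta/8}\|dF\|^2\le K\iint_{|s-s_0|<\delta/4}\|dF\|^2.
\]
Integrate with respect to $s_0$ along a vertical line.

\step3{Proof of (b)}
Fix $\chi\in C_c^\infty(0,1)$ with $\int\chi=1$. Then
\[
|\widehat\chi(s)|\le K\max(1,e^{-\re s})\,(1+|s|)^{-2}.
\]
List the zeros of $d$ with $-\delta/2\le\re s\le0$, with multiplicity. Let $\gamma\ge1$. By (1), the list splits into at most $K\gamma$ sequences, in each of which the imaginary parts are at least $\gamma$ apart.

Let $(\lambda_j)$ be one of these sequences. The matrix $\big(\widehat\chi(\lambda_k-\lambda_l)\big)_{l,k}$ has unit diagonal, and its off-diagonal absolute row sums are at most $K\gamma^{-2}$. Fix $\gamma$ so that this is at most $1/2$. The Neumann series gives an inverse $(c_{jl})$ with $\sum_l|c_{jl}|\le2$. Define
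\[
\beta_j(s)=\sum_lc_{jl}\,\widehat\chi(s-\lambda_l),\qquad r(s)=\sum_j\beta_j(s)\,\widehat\chi\big(\tau(s-\lambda_j)\big).
\]
We have $|\beta_j|\le K$ on $\C_{-\delta}$, $\beta_j(\lambda_j)=1$, and $\beta_j(\lambda_k)=0$ for $k\ne j$. So $r$ is holomorphic on $\C_{-\delta}$ and $r(\lambda_j)=1$ for all $j$. Since $\re\lambda_j\le0$,
\[
|r|\le Ke^{\delta\tau}\ \text{ on }\C_{-\delta},\qquad|r(i\omega)|\le K\sum_j\big(1+\tau|\omega-\im\lambda_j|\big)^{-2}.
\]
Thus $|r|\le K$ on $i\R$, and the integral of $|r|$ over any unit segment of $i\R$ is at most $K/\tau$.

Finally, define $1-q_\tau=\prod(1-r)$, with one factor for each sequence. It vanishes at every listed zero, with at least the same multiplicity. The number of factors is bounded, and $|q_\tau|\le K\sum|r|$ on $i\R$. The three estimates follow.
\end{proof}

\end{document}
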